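\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CB}{\mathcal{C}}
\newcommand{\Risk}{\mathbf{R}_D(B_\rho)}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Prob}{\mathbf{Pr}}
\DeclareMathOperator{\Esp}{\mathbf{E}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Max-Free C-Bounds of Optimal Order\\ in the Multiclass and Multi-label Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiclass and multi-label $\CB$-bounds of Laviolette et al.~\cite{LMRR15} either contain a maximum over the outputs or lose accuracy by removing it. We construct max-free $\CB$-bounds from margins that involve $k$ voters at a time. These bounds decrease to the true risk. In the multiclass setting, they exceed the probability of a margin below $\gamma$ by at most $5e^{-k\gamma/K}$, with $K$ independent of the number of classes, and we prove that order $1/\gamma$ voters are necessary for any bound. With $Q$ labels and $\gamma$ fixed, we prove that $(2+o(1))\ln Q/\ln\frac1{1-\gamma^2}$ voters are necessary and sufficient.
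\end{abstract}

\section{Introduction}

A weighted majority vote can be accurate even when its voters are not. The $\CB$-bound of Lacasse et al.~\cite{Lacasse07} explains this in binary classification through the first two moments of the margin. That margin is linear in the weights, so the bound only involves pairs of voters.

Laviolette, Morvant, Ralaivola and Roy~\cite{LMRR15,LMRR17} extended the $\CB$-bound to $Q$ classes and to $Q$ labels. Their bound based on Breiman's margin~\cite{Breiman01} is described by Theisen et al.~\cite{Theisen23} as the sharpest known. However, this margin contains a maximum, so it is not an average over tuples of voters. Their linear substitute, the $2$-margin, gives no information unless a random voter is right more than half of the time or, with multiple labels, gets less than half a label wrong on average. The oracle bound of Wu et al.~\cite{Wu21}, which improves the tandem bound~\cite{Masegosa20}, equals the multiclass $2$-margin bound and has the same limitation.

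Larger tuples of voters have also been used. Taking the vote of $k$ sampled voters, as in Schapire et al.~\cite{SFBL98} and Lacasse et al.~\cite{Lacasse10}, resolves margins of order $k^{-1/2}$. With two classes, polynomial approximation reaches $1/k$; see Lin et al.~\cite{Lin26} and the work of Zhang and Amini discussed there. The multiclass result of~\cite{Lin26} requires $k\ge2(Q-1)$ and has constants that depend on $Q$.

In this work, we define a max-free bound $\CB_k$ for each order $k$. It is never larger than the $2$-margin bounds of~\cite{LMRR15}. Our main result, Theorem~\ref{thm:main}, states that in the multiclass setting, with $M$ the true margin and $\CB(M)$ its $\CB$-bound,
\[
\sqrt{\CB_k}\le\sqrt{\CB(M)}+\frac{K}{k\,\Esp M}
\qquad\text{and}\qquad
\Risk\le\CB_k\le\Prob(M<\gamma)+5e^{-k\gamma/K},
\]
for an absolute constant $K$. Thus $\CB_k$ approaches the accuracy of the bound with the maximum at a rate that does not depend on $Q$, and it eventually becomes strictly smaller unless that bound is exact. We also determine how many voters any bound must involve: up to a constant factor for $Q\ge3$ classes, and with the exact leading constant for a large number of labels. Like the results of~\cite{LMRR15}, ours are oracle bounds, stated in terms of the data distribution.

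Section~\ref{sec:general} introduces the bounds $\CB_k$. Section~\ref{sec:multiclass} treats multiclass votes and Section~\ref{sec:multilabel} treats multi-label votes. Section~\ref{sec:conclusion} lists what remains open.

\section{The $\CB$-bound for Margins of Order $k$}
\label{sec:general}

Let $D$ be a distribution on $X\times Y$, with $Y$ finite, and let $\rho$ be a distribution on voters $h:X\to Y$. On an example $(x,y)$, the vote is described by the law $P$ of $h(x)$ under $h\sim\rho$, a point of the simplex over $Y$. In each setting below, the majority vote $B_\rho$ has a margin $M=M(y,P)\in[-1,1]$. As in~\cite{LMRR15}, ties count as errors, so that $\Risk=\Prob(M\le0)$.

For a bounded random variable $Z$, let
\[
\CB(Z)=\inf_{\lambda\ge0}\Esp(1-\lambda Z)^2 .
\]
This equals $1-(\Esp Z)^2/\Esp Z^2$ if $\Esp Z>0$, and $1$ otherwise. The inequality $\Prob(Z\le0)\le\CB(Z)$ is the Cantelli--Chebyshev inequality, in the parametric form used in~\cite{Wu21}. Theorem~3 of~\cite{LMRR15} reads $\Risk\le\CB(M)$.

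\begin{definition}[the margins of order $k$]
A margin of order $k\ge1$ is a function $N(y,P)$ that is, for each $y$, a polynomial of degree at most $k$ in $P$, and that satisfies $N(y,P)\le0$ at every $(y,P)$ with $M(y,P)\le0$. We denote by $\CB_k$ the infimum of $\CB(N)$ over these margins.
\end{definition}

Polynomials of degree at most $k$ on the simplex are exactly the functions of the form
\[
\Esp_{h_1,\dots,h_k\sim\rho}\Phi\big(y,h_1(x),\dots,h_k(x)\big),
\]
with independent voters $h_j$. This is the sense in which $N$ is max-free. The definition gives
\begin{equation}\label{eq:chain}
\Risk\le\dots\le\CB_2\le\CB_1 .
\end{equation}

To compare $\CB_k$ with other bounds, we use a clipped margin. For $\gamma>0$, let
\[
\varphi_\gamma(u)=\min\{1,\max\{0,u/\gamma\}\},\qquad
\Lambda(\gamma)=\Esp\big(1-\varphi_\gamma(M)\big)^2 .
\]

\begin{lemma}\label{lem:clip}
We have $\Lambda(\gamma)\le\Prob(M<\gamma)$, and $\Lambda(\Esp M)\le\CB(M)$ if $\Esp M>0$. If a polynomial $N$ of degree at most $k$ satisfies $\varphi_\gamma(M)-\epsilon\le N\le\varphi_\gamma(M)$ everywhere, then it is a margin of order $k$ and $\sqrt{\CB(N)}\le\sqrt{\Lambda(\gamma)}+\epsilon$.
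\end{lemma}
\begin{proof}
The first claim is immediate. The function $\Lambda$ is nondecreasing and $\Lambda(\gamma)\le\Esp(1-M/\gamma)^2$. The right-hand side equals $\CB(M)$ at $\gamma=\Esp M^2/\Esp M\ge\Esp M$, which gives the second claim. The last one follows from $\CB(N)\le\Esp(1-N)^2$ and the triangle inequality in $L^2$.
\end{proof}

Our lower bounds concern a much larger family than the $\CB$-bounds.

\begin{definition}[the $k$-voter bounds]
Given $\rho$, two distributions $D$ and $D'$ are $k$-equivalent if they give the same law to $(y,h_1(x),\dots,h_k(x))$. A $k$-voter bound is any function of this law that is at least $\Risk$ for all $\rho$ and $D$.
\end{definition}

For instance, the tandem bound is a $2$-voter bound and $\CB_k$ is a $2k$-voter bound. If $D$ and $D'$ are $k$-equivalent, every $k$-voter bound evaluated under $D$ is at least the risk under $D'$. To build such pairs, it is enough to give two finitely supported laws for $(y,P)$. Indeed, we can take one input $x$ for each required value $P_x$, and let $\rho$ be the product distribution $\bigotimes_xP_x$ on $Y^X$.

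\section{Higher-Order $\CB$-bounds for Multiclass Classification}
\label{sec:multiclass}

Here $Y=\{1,\dots,Q\}$ with $Q\ge2$. Writing $p_c=P(\{c\})$, the vote returns a class of largest weight, and
\[
M=p_y-\max_{c\ne y}p_c .
\]
The $2$-margin $p_y-\frac12$ is a margin of order $1$. By~\eqref{eq:chain}, each $\CB_k$ is therefore at most the risk bound given by Theorems~2 and~5 of~\cite{LMRR15}. In this section, $C$ denotes an absolute constant whose value may change at each occurrence.

\subsection{Polynomial Margins in Multiclass Classification}

Let $\Delta_q=\{p\in\R^q:p_c\ge0,\ \sum_cp_c\le1\}$. Our margins come from the following approximation theorem, whose constant does not depend on the dimension.

\begin{theorem}[removing the maximum]\label{thm:approx}
There is an absolute constant $K_0$ with the following property. For all $q,k\ge1$ and every $1$-Lipschitz function $\varphi:\R\to\R$, some real polynomial $A$ of total degree at most $k$ satisfies
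\[
\Big|A(v,p)-\varphi\big(v-\max_cp_c\big)\Big|\le\frac{K_0}{k}
\qquad\text{for all }v\in[0,1],\ p\in\Delta_q .
\]
\end{theorem}

The closest result we know is van Apeldoorn's quantum algorithm~\cite{vA21}, which estimates all coordinates of a distribution within $\epsilon$ using $\widetilde O(1/\epsilon)$ queries. Through the polynomial method~\cite{Beals01}, it points to the same rate up to logarithmic factors. Such factors arise when many classes are nearly tied, and most of our proof serves to avoid them. We use two classical ideas: the approximate inclusion--exclusion of Linial and Nisan~\cite{LN90}, and the truncation of the Taylor series of an entire function. We begin with a smooth step in one variable.

\begin{lemma}\label{lem:step}
For all $a,\omega>0$, there is an even entire function $g=g_{a,\omega}$, with values in $[0,1]$ on $\R$, such that
\begin{align}
g(u)&\le C\,(u/a)^2\,\big(1+\omega(a-u)\big)^{-6}&&(0\le u\le a),\label{eq:below}\\
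1-g(u)&\le C\,\big(1+\omega(u-a)\big)^{-6}&&(u\ge a),\label{eq:above}\\
|g(z)|&\le C\,\omega^2|z|^2e^{16\omega|z|}&&(z\in\mathbb C).\label{eq:growth}
\end{align}
\end{lemma}
\begin{proof}
By scaling, assume $\omega=1$. Let $\sinc z=(\sin z)/z$, let $\kappa$ be the probability density proportional to $\sinc^{10}$, and set
\[
s(z)=1-\int_{-a}^a\kappa(z-v)\,dv,\qquad g(z)=s(z)\,(1-\sinc^6z).
\]
Both factors of $g$ are even and entire, with values in $[0,1]$ on $\R$. The mass of $\kappa$ outside $[-r,r]$ is at most $C(1+r)^{-9}$. So for $0\le u\le a$, we have $g(u)\le C\min\{1,u^2\}(1+a-u)^{-9}$. Considering $u\ge a/2$ and $u<a/2$ separately shows that $\min\{1,u^2\}(1+a-u)^{-3}\le4(u/a)^2$, which gives~\eqref{eq:below}. For $u\ge a$, the inequality $1-g(u)\le1-s(u)+\sinc^6u$ gives~\eqref{eq:above}. Finally, $|\sinc z|\le2e^{|\operatorname{Im}z|}/(1+|z|)$ implies $|s(z)|\le Ce^{10|z|}$, and we have $|1-\sinc^6z|\le C|z|^2e^{6|z|}$.
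\end{proof}

The next lemma compares the largest weight with a threshold $t$.

\begin{lemma}\label{lem:threshold}
For all $q,k\ge1$ and $t\in[1/k,1]$, there is an entire function $G_t$ on $\mathbb C^q$, real on $\R^q$, such that
\begin{enumerate}
\item[(a)] $|G_t(z)|\le e^{Ck}$ whenever $\|z\|_1\le2$;
\item[(b)] $|G_t(p)-\I(m\le t)|\le C(1+k|t-m|)^{-2}$ for all $p\in\Delta_q$, where $m=\max_cp_c$.
\end{enumerate}
Moreover, $G_t(z)$ is piecewise continuous in $t$, and locally bounded in $z$ uniformly in $t$.
\end{lemma}
\begin{proof}
\emph{Construction.} Put $n=1/t\in[1,k]$ and $\omega=kn^{-1/3}$. We use two steps,
\[
\sigma(z)=g_{t+n/k,\,k}(z),\qquad \tau(z)=g_{\sqrt t,\,\omega}(\sqrt z).
\]
The second is entire because $g$ is even. Given $p\in\Delta_q$, let $J=\sum_cB_c$, where the $B_c$ are independent Bernoulli variables with means $\tau(p_c)$. By~\eqref{eq:below} and $\tau\le1$, there is an absolute constant $C_0$ with $\tau(p_c)\le C_0p_c/t$. Hence $\Esp J\le C_0n$.

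Let $L=C_1n$ and $d=\lceil\sqrt L\ln(2n)\rceil$. We fix the absolute constant $C_1\ge\max\{2,7C_0\}$ so large that $d\le L/8$ for all $n\ge1$. Note that $d\le Cn^{2/3}$. With $T_d$ the Chebyshev polynomial of degree $d$, let
\[
r(j)=T_d\Big(\frac{L+1-2j}{L-1}\Big)\Big/\,T_d\Big(\frac{L+1}{L-1}\Big).
\]
The denominator is at least $\frac12\big(\frac{\sqrt L+1}{\sqrt L-1}\big)^d\ge\frac12e^{2d/\sqrt L}\ge n^2$. The numerator has modulus at most $1$ for $1\le j\le L$, and at most $(8j/L)^d\le e^j$ for $j>L$. Thus
\[
r(0)=1,\qquad |r(j)|\le n^{-2}\big(1+e^{2j-L}\big)\quad(j\ge1).
\]
We have $\Esp e^{2J}\le e^{7\Esp J}\le e^L$, and also $\Esp[e^{2J}\I(J\ge1)]\le\sum_c\Esp[B_ce^{2J}]\le e^{L+2}\Esp J$. It follows that
\begin{equation}\label{eq:nor}
\big|\Esp r(J)-\Prob(J=0)\big|\le Cn^{-2}\min\{1,\Esp J\}.
\end{equation}
Expand $r(j)=\sum_{i=0}^da_i\binom ji$. The coefficient $a_i$ is the $i$th forward difference of $r$ at $0$. Since $|r|\le1$ on $\{0,\dots,d\}$, we have $|a_i|\le2^i$. Define
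\[
V(z)=\sum_{S\subseteq\{1,\dots,q\},\,|S|\le d}a_{|S|}\prod_{c\in S}\tau(z_c),\qquad
W(z)=\prod_c\big(1-\sigma(z_c)\big),\qquad G_t=VW .
\]
For $p\in\Delta_q$, we have $V(p)=\Esp r(J)$ and $0\le W(p)\le1$. The regularity in $t$ follows from these formulas and~\eqref{eq:growth}.

\emph{Proof of (a).} Let $\|z\|_1\le2$. By~\eqref{eq:growth}, $|1-\sigma(z_c)|\le e^{Ck|z_c|}$, so $|W(z)|\le e^{Ck}$. Likewise, $|\tau(z_c)|\le Ck^2|z_c|e^{16\omega\sqrt{|z_c|}}$. For $|S|\le d$, the Cauchy--Schwarz inequality gives $\sum_{c\in S}\sqrt{|z_c|}\le\sqrt{2d}$. Since $\sum_{|S|=i}\prod_{c\in S}|z_c|\le2^i$, we obtain
\[
|V(z)|\le(d+1)\,(Ck^2)^d\,e^{16\omega\sqrt{2d}}\le e^{Ck}.
\]
The last step uses $d\le Ck^{2/3}$ and $\omega\sqrt d\le Ck$.

\emph{Proof of (b).} Put $u=k|t-m|$. By~\eqref{eq:nor}, $|G_t(p)|\le C$, so we may assume $u\ge1$.

Suppose first that $m\le t$. For every $c$,
\[
k(t+n/k-p_c)\ge n+u,\qquad
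\omega(\sqrt t-\sqrt{p_c})\ge\frac{\omega(t-m)}{2\sqrt t}=\frac{n^{1/6}u}2 .
\]
We sum~\eqref{eq:below} over $c$, using $\sum_c(p_c/t)^2\le\sum_cp_c/t\le n$. This gives
\[
1-W(p)\le\sum_c\sigma(p_c)\le Cn(n+u)^{-6}\le Cu^{-5},\qquad
\Esp J\le Cn\,(n^{1/6}u)^{-6}=Cu^{-6}.
\]
By~\eqref{eq:nor}, $|V(p)-1|\le C\Esp J$. Hence $|G_t(p)-1|\le Cu^{-2}$.

Suppose now that $m>t$. Since $1/k\le t$, we have $m=t+u/k\le2tu$. Therefore
\[
\omega(\sqrt m-\sqrt t)\ge\frac{\omega(m-t)}{2\sqrt m}\ge\sqrt{u/8}.
\]
By~\eqref{eq:above}, $\Prob(J=0)\le1-\tau(m)\le Cu^{-3}$. Then~\eqref{eq:nor} gives $|G_t(p)|\le Cu^{-3}+Cn^{-2}W(p)$. If $u\le2n$, we use $n^{-2}\le4u^{-2}$. If $u>2n$, we use $W(p)\le1-\sigma(m)\le C(u-n)^{-6}\le Cu^{-6}$. In both cases $|G_t(p)|\le Cu^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume $\varphi(0)=0$. With the density $\kappa$ of Lemma~\ref{lem:step}, let $\psi(z)=\int_\R\varphi(s)\,k\kappa(k(z-s))\,ds$. This function is entire. On $\R$ it satisfies $|\psi-\varphi|\le C/k$ and $|\psi'|\le1$. For $|z|\le3$, both $|\psi(z)|$ and $|\psi'(z)|$ are at most $e^{Ck}$. For $m\in[0,1]$,
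\[
\psi(v-m)=\psi(v-1)+\int_0^1\psi'(v-t)\,\I(m\le t)\,dt .
\]
We therefore consider the entire function
\[
F(v,z)=\psi(v-1)+\int_{1/k}^1\psi'(v-t)\,G_t(z)\,dt .
\]
For $(v,p)\in[0,1]\times\Delta_q$ and $m=\max_cp_c$, Lemma~\ref{lem:threshold}(b) gives
\[
|F(v,p)-\varphi(v-m)|\le\frac Ck+C\int_\R\frac{dt}{(1+k|t-m|)^2}\le\frac Ck .
\]
By Lemma~\ref{lem:threshold}(a), $|F(\lambda v,\lambda p)|\le e^{Ck}$ for all complex $|\lambda|\le2$. Let $F_j$ be the homogeneous part of degree $j$ in the Taylor series of $F$ at the origin. Cauchy's estimate in $\lambda$ gives $|F_j(v,p)|\le2^{-j}e^{Ck}$. So for a large absolute integer $C_2$, the polynomial $\sum_{j\le C_2k}F_j$ is within $1/k$ of $F$ on $[0,1]\times\Delta_q$.

To obtain degree at most $k$, apply this construction with $\lfloor k/C_2\rfloor$ in place of $k$. If $k<C_2$, take $A=0$, whose error is at most $1$.
\end{proof}

\subsection{The $\CB$-bound of Order $k$ in the Multiclass Setting}

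We can now prove the main result. The margins used in its proof depend only on $Q$, $k$ and $\gamma$.

\begin{theorem}[the multiclass $\CB$-bound of order $k$]\label{thm:main}
There is an absolute constant $K$ such that, for all $Q\ge2$, $k\ge1$ and $\gamma\in(0,1]$, and for all distributions $\rho$ and $D$, we have $\Risk\le\CB_k$ and
\begin{align}
\sqrt{\CB_k}&\le\sqrt{\Lambda(\gamma)}+\frac K{k\gamma},\label{eq:main1}\\
\CB_k&\le\Prob(M<\gamma)+5e^{-k\gamma/K}.\label{eq:main2}
\end{align}
In particular, $\CB_k$ converges to $\Risk$, and if $\Esp M>0$, then
\[
\sqrt{\CB_k}\le\sqrt{1-\frac{(\Esp M)^2}{\Esp M^2}}+\frac K{k\,\Esp M}.
\]
\end{theorem}
\begin{proof}
Let $K=6(8K_0+1)$. Apply Theorem~\ref{thm:approx} with $\varphi=\gamma\varphi_\gamma$, $v=p_y$ and $p=(p_c)_{c\ne y}$. The polynomial $N_k=(A-K_0/k)/\gamma$ satisfies
\[
\varphi_\gamma(M)-\frac{2K_0}{k\gamma}\le N_k\le\varphi_\gamma(M).
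\]
Lemma~\ref{lem:clip} gives~\eqref{eq:main1}, and also the last claim when we take $\gamma=\Esp M$.

For~\eqref{eq:main2}, let $k_0=\lceil8K_0/\gamma\rceil$ and $\pi=(4N_{k_0}+1)/5$. Then $\pi\in[0,1]$, with $\pi\le1/5$ when $M\le0$ and $\pi\ge4/5$ when $M\ge\gamma$. Put $j=\lfloor k/k_0\rfloor$, $\eta=e^{-j/6}$, and
\[
N=\sum_{j/2<i\le j}\binom ji\pi^i(1-\pi)^{j-i}-\eta .
\]
This polynomial has degree at most $k$ and takes values in $[-\eta,1]$. By Hoeffding's inequality, $N\le0$ when $M\le0$, and $N\ge1-2\eta$ when $M\ge\gamma$. So $N$ is a margin of order $k$, and
\[
\CB_k\le\Esp(1-N)^2\le(1+\eta)^2\Prob(M<\gamma)+4\eta^2\Prob(M\ge\gamma)\le\Prob(M<\gamma)+4\eta .
\]
Since $j\ge k\gamma/(8K_0+1)-1$, we have $4\eta\le5e^{-k\gamma/K}$. Letting $k\to\infty$ and then $\gamma\to0$ proves the convergence.
\end{proof}

The gain over~\cite{LMRR15} can be arbitrarily close to $1$. Take $Q=3$, $y=1$ and $\gamma\le1/10$. Suppose that the vote is unanimous and correct with probability $\gamma$, and has weights $(1+2\gamma,1-\gamma,1-\gamma)/3$ otherwise. Then $\Esp p_y\le1/2$, so the $2$-margin bound is vacuous. Also $\Esp M\le2\gamma$ and $\Esp M^2\ge\gamma$, so $\CB(M)\ge1-4\gamma$. In contrast, $\CB_k\le5e^{-k\gamma/K}$.

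With two classes, $\CB(M)$ is itself a $2$-voter bound, however small the margin is. The next theorem shows that from three classes on, order $1/\gamma$ voters are needed to come close to it. For any fixed accuracy, the order given by Theorem~\ref{thm:main} is thus optimal up to a constant factor.

\begin{theorem}[optimality of the order]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $Q\ge3$, $k\ge1$, $\epsilon\in(0,1/4]$ and $0<\gamma\le c\epsilon^3/k$. Then there are $\rho$ and $D$ with
\[
\Prob(M\ne\gamma)\le\epsilon,\qquad \CB(M)\le\epsilon,\qquad \gamma/2\le\Esp M\le\gamma,
\]
for which every $k$-voter bound is at least $1-\epsilon$.
\end{theorem}
\begin{proof}
Let $B\ge4$ and suppose that $k\gamma\le B^{-3}$. Fix $y=1$. For $|s|\le1/2$, let $P_s$ have weights
\[
p_1=(1+\gamma+s)/3,\qquad p_2=p_1-\gamma,\qquad p_3=p_1-s,
\]
and weight zero on the other classes. Its margin is $\min\{\gamma,s\}$. As $P_s$ is affine in $s$, two laws of $s$ with the same first $k$ moments give $k$-equivalent distributions.

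Let $U(s)=T_{2k}(2s)/T_{2k}(0)=\cos(2k\arcsin 2s)$. Its roots are $\pm x_j$, where $x_j=\frac12\sin\frac{(2j-1)\pi}{4k}$ for $1\le j\le k$. They satisfy $x_j\ge j/(4k)$ and $|U'(\pm x_j)|\ge4k$. Since $Bk\gamma\le1/16$, we have $2B\gamma\le x_j/2$, and $1/2\le U\le1$ on $[-2B\gamma,2B\gamma]$. The polynomial
\[
\Omega(s)=(s+\gamma)(s-\gamma)(s-B\gamma)(s-2B\gamma)\,U(s)
\]
therefore has $2k+4$ simple roots. Give each root $s$ the signed weight $\nu(s)=\Omega'(\gamma)/\Omega'(s)$. The sum $\sum_s\nu(s)f(s)$ is a multiple of a divided difference of $f$ of order $2k+3$, so it vanishes when $\deg f\le k$. Hence the positive and negative parts of $\nu$ have equal mass and, once normalized, define $k$-equivalent distributions $D$ and $D'$ respectively.

Direct evaluation gives
\[
\nu(\gamma)=1,\qquad
\nu(-\gamma)=-\frac{(B-1)(2B-1)}{(B+1)(2B+1)},\qquad
|\nu(B\gamma)|+|\nu(2B\gamma)|\le\frac CB .
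\]
Moreover, $|\Omega'(\gamma)|\le4B^2\gamma^3$ and $|\Omega'(\pm x_j)|\ge kx_j^4/4$. Thus
\[
\sum_{j,\pm}|\nu(\pm x_j)|\le\sum_{j,\pm}|\nu(\pm x_j)|\frac{x_j^2}{\gamma^2}
\le\frac{CB^2\gamma}k\sum_j\frac1{x_j^2}\le CB^2k\gamma\le\frac CB .
\]
So $D$ has mass at least $1-C/B$ at $s=\gamma$, and $D'$ has mass at least $1-C/B$ at $s=-\gamma$, where the vote is wrong. Under $D$, only the points $\pm x_j$ can have $M\ne\gamma$, and there $(1-M/\gamma)^2\le4x_j^2/\gamma^2$. Hence $\Esp_D(1-M/\gamma)^2\le C/B$.

Choose $B$ to be a large absolute multiple of $1/\epsilon$, so that each of these terms $C/B$ is at most $\epsilon$. Under $D$, we then have $\CB(M)\le\epsilon$ and $\gamma(1-\sqrt\epsilon)\le\Esp M\le\gamma$. Under $D'$, the risk is at least $1-\epsilon$.
\end{proof}

\section{Extending the Margins of Order $k$ to the Multi-label Setting}
\label{sec:multilabel}

Now $Y=\{0,1\}^Q$. The vote takes a majority on each label, and it errs if any label is wrong. Let
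\[
w_i=\Prob_{h\sim\rho}\big(h_i(x)\ne y_i\big),\qquad
M=1-2\max_iw_i,\qquad H=\Esp\sum_iw_i .
\]
Thus $H\le Q$ is the expected number of labels on which a random voter is wrong.

The multi-label margin of~\cite[Definition~5]{LMRR15} equals $\min_{S\ne\emptyset}\sum_{i\in S}(\frac12-w_i)$. Twice this margin has the same positive part as $M$, and hence the same function $\Lambda$, so Lemma~\ref{lem:clip} applies to it as well. The $2$-margin given by the first expression in~\cite[Definition~6]{LMRR15} equals $\frac14-\frac12\sum_iw_i$. It is a margin of order $1$, so each $\CB_k$ is at most the bound of~\cite[Theorem~6]{LMRR15}. That bound requires $H<1/2$. The following margin, based on sampling voters as in~\cite{SFBL98}, allows $H$ to be exponentially large in $k$. We write $\kl(\cdot\|\cdot)$ for the binary relative entropy.

\begin{definition}[the quorum margin]
Let $\theta\in(0,1/2)$ and $\beta=e^{-k\kl(\theta\|1/2)}$. Draw $(x,y)\sim D$ and $k$ independent voters from $\rho$. Let $\mathcal A$ be the event that, on every label, fewer than $\theta k$ of these voters are wrong. The quorum margin is $Z_{k,\theta}=\I(\mathcal A)-\beta$.
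\end{definition}

\begin{theorem}[the multi-label $\CB$-bound of order $k$]\label{thm:multilabel}
For all $Q,k\ge1$ and $\gamma\in(0,1]$, and for all distributions $\rho$ and $D$,
\begin{equation}\label{eq:ml1}
\sqrt{\CB_k}\le\sqrt{\Lambda(\gamma)}+\frac1\gamma\min\left\{\frac{4K_0Q}k,\ \sqrt{\frac{8\ln(2Q)}k}\right\}.
\end{equation}
If moreover $\gamma<1$, $a=(1-\gamma)/2$ and $a<\theta<1/2$, then
\begin{equation}\label{eq:ml2}
\Risk\le\CB_k\le\CB(Z_{k,\theta})\le
\frac{\Prob(M<\gamma)+(H/a)\,e^{-k\kl(\theta\|a)}}{(1-\beta)^2}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:approx} with $v=1/(2Q)$, $p=w/Q$ and $\varphi(u)=\frac\gamma{2Q}\varphi_\gamma(2Qu)$. Since $w$ is linear in $P$, we obtain a polynomial of degree at most $k$ within $2K_0Q/(k\gamma)$ of $\varphi_\gamma(M)$. Alternatively, let $\widehat M$ be the margin of the uniform vote of $k$ sampled voters. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give $\Esp[\,|\widehat M-M|\mid x,y]\le\sqrt{2\ln(2Q)/k}$. So the polynomial $\Esp[\varphi_\gamma(\widehat M)\mid x,y]$ is within $\gamma^{-1}\sqrt{2\ln(2Q)/k}$ of $\varphi_\gamma(M)$. In each case, we subtract the error bound from the polynomial and apply Lemma~\ref{lem:clip}. This proves~\eqref{eq:ml1}.

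If $M\le0$, then some $w_i\ge1/2$, and Chernoff's bound gives $\Prob(\mathcal A\mid x,y)\le\beta$. Thus $N=\Esp[Z_{k,\theta}\mid x,y]$ is a margin of order $k$. Jensen's inequality and the choice $\lambda=1/(1-\beta)$ give
\[
\CB_k\le\CB(N)\le\CB(Z_{k,\theta})\le\Prob(\mathcal A^c)/(1-\beta)^2 .
\]
When $M\ge\gamma$, all $w_i$ are at most $a$. Let $\zeta=\frac{\theta(1-a)}{a(1-\theta)}>1$ and $m(w)=(1-w+w\zeta)^k$. Then $m$ is convex, $m(0)=1$, and $m(a)\zeta^{-\theta k}=e^{-k\kl(\theta\|a)}\le1$. For $w\le a$, Markov's inequality applied to $\zeta^{\Bin(k,w)}-1$ gives
\[
\Prob\big(\Bin(k,w)\ge\theta k\big)\le\frac{m(w)-1}{\zeta^{\theta k}-1}
\le\frac wa\cdot\frac{m(a)-1}{\zeta^{\theta k}-1}\le\frac wa\,e^{-k\kl(\theta\|a)}.
\]
Summing over the labels and averaging over $D$ proves~\eqref{eq:ml2}.
\end{proof}

For fixed $Q\ge2$, the order $1/\gamma$ given by~\eqref{eq:ml1} is optimal. Indeed, the proof of Theorem~\ref{thm:lower} applies unchanged if $P_s$ errs independently on the first two labels, with probabilities $(1-\gamma)/2$ and $(1-s)/2$, and never errs on the others.

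For large $Q$, the two settings differ, because the number of voters must now grow with $Q$. The next theorem shows that the $k$-voter bound $\CB(Z_{k,\theta})$ uses the smallest possible number, including the leading constant. Its second part relies on the duality between polynomial approximation and moment matching, as used for example in~\cite{LNS99}.

\begin{theorem}[the sharp multi-label threshold]\label{thm:sharp}
Fix $\gamma,\eta,\epsilon\in(0,1)$, and let
\[
k^*=\frac{2\ln Q}{\ln\big(1/(1-\gamma^2)\big)}.
\]
The following statements hold for all sufficiently large $Q$.
\begin{enumerate}
\item[(a)] If $k\ge(1+\eta)k^*$, then $\Risk\le\CB(Z_{k,\theta})\le\Prob(M<\gamma)+\epsilon$ for all $\rho$ and $D$, where $\theta$ depends only on $\gamma$ and $\eta$.
\item[(b)] If $k\le(1-\eta)k^*$, there are $\rho$ and $D$ with $\Prob(M\ne\gamma)\le\epsilon$ and $\CB(M)\le\epsilon$ for which every $k$-voter bound is at least $1-\epsilon$.
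\end{enumerate}
\end{theorem}
\begin{proof}
Let $a=(1-\gamma)/2$, so that $k^*=\ln Q/\kl(\frac12\|a)$. For (a), choose $\theta\in(a,1/2)$ with $(1+\eta)\kl(\theta\|a)\ge(1+\eta/2)\kl(\frac12\|a)$. In~\eqref{eq:ml2}, we then have $He^{-k\kl(\theta\|a)}\le Q^{-\eta/2}$, and $\beta\to0$ as $Q\to\infty$.

For (b), it is enough to treat $k=\lfloor(1-\eta)k^*\rfloor$, since equivalence passes to smaller $k$. Fix $y=0$, and choose $b\in(1/2,1)$ with $(1-\eta)\kl(b\|a)\le(1-\eta/2)\kl(\frac12\|a)$. For $u\in[0,1]$, let $\Pi_u$ be the law of $P=\bigotimes_{i=1}^Q\Ber(w_i)$ when the $w_i$ are independent, equal to $b$ with probability $u$ and to $a$ otherwise. Put $u_0=\ln(2/\epsilon)/Q$. We claim that there are numbers $\xi=\xi_Q\to0$ such that
\begin{equation}\label{eq:claim}
\Big|\int f\,d\Pi_{u_0}-\int f\,d\Pi_0\Big|\le\xi\,\max_P|f(P)|
\end{equation}
for every polynomial $f$ of degree at most $k$, where the maximum is over the whole simplex. To prove this, assume $\max_P|f(P)|\le1$ and put $G(u)=\int f\,d\Pi_u$.

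\emph{Step 1: a formula for $G$.} Write $f(P)=\int\Phi\,dP^{\otimes k}$ with $\Phi$ symmetric. The polarization identity
\[
\Phi(e_1,\dots,e_k)=\frac1{k!}\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,|S|^k\,f\Big(\frac1{|S|}\sum_{j\in S}\delta_{e_j}\Big)
\]
shows that $|\Phi|\le2^kk^k/k!\le(2e)^k$. View $(e_1,\dots,e_k)$ as a $k\times Q$ binary matrix. Under $\Pi_u$, its columns are independent with law $(1-u)\alpha+u\alpha'$, where $\alpha=\Ber(a)^{\otimes k}$ and $\alpha'=\Ber(b)^{\otimes k}$. Hence
\[
G(u)=\int\Phi\,d\big((1-u)\alpha+u\alpha'\big)^{\otimes Q}.
\]
This is a polynomial in $u$, which we also evaluate at complex points.

\emph{Step 2: a bound on a complex disk.} Let $\ell=d\alpha'/d\alpha$ and $T=Q^{1-\eta/4}$. Under $\alpha'$, $\ln\ell$ is a sum of $k=O(\ln Q)$ independent bounded variables, and its mean is $k\kl(b\|a)\le(1-\eta/2)\ln Q$. By Hoeffding's inequality, $\alpha'(\ell>T)\le Q^{-\delta}$ for some $\delta\in(0,\eta/8]$ depending only on $\gamma$ and $\eta$.

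Center $\ell\,\I(\ell\le T)$ and $\ell\,\I(\ell>T)$ under $\alpha$, and call the results $\ell_1$ and $\ell_2$. Then $\ell-1=\ell_1+\ell_2$, with
\[
\Esp_\alpha\ell_1=0,\qquad \Esp_\alpha\ell_1^2\le T\le Q^{1-2\delta},\qquad \Esp_\alpha|\ell_2|\le2Q^{-\delta}.
\]
Let $r=Q^{\delta-1}$. For complex $|u|\le r$, the total variation norm of $(1-u)\alpha+u\alpha'$ is
\[
\Esp_\alpha|1+u\ell_1+u\ell_2|\le\big(1+r^2Q^{1-2\delta}\big)^{1/2}+2rQ^{-\delta}\le1+3/Q .
\]
Consequently $|G(u)|\le e^3(2e)^k$ for $|u|\le r$.

\emph{Step 3: proof of the claim.} Let $G_d$ be the Taylor polynomial of $G$ at $0$ of degree $d=\lceil\log_2(e^3(2e)^kQ)\rceil=O(\ln Q)$. Cauchy's estimates give $|G-G_d|\le1/Q$ on $[0,r/2]$. On this interval $\Pi_u$ is a probability measure, so $|G|\le1$ and $|G_d|\le2$. The Markov brothers' inequality states that a polynomial of degree at most $d$, bounded by $1$ on an interval of length $l$, has derivative bounded by $2d^2/l$ there. Thus $|G_d'|\le8d^2/r$ on $[0,r/2]$. For large $Q$ we have $u_0\le r/2$, and therefore
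\[
|G(u_0)-G(0)|\le8d^2Q^{-\delta}\ln(2/\epsilon)+2/Q .
\]
The right-hand side does not depend on $f$ and tends to $0$. This proves~\eqref{eq:claim}.

\emph{Step 4: the two distributions.} Let $\mathcal K$ be the convex hull of all vectors $\pm P^{\otimes k}$. It is a compact subset of a finite-dimensional space. By~\eqref{eq:claim} and the separation theorem, $\int P^{\otimes k}\,d(\Pi_{u_0}-\Pi_0)$ belongs to $\xi\mathcal K$. It therefore equals $\int P^{\otimes k}\,d\nu$ for a finitely supported signed measure $\nu=\nu_+-\nu_-$ of total variation at most $\xi$. In other words,
\[
\int P^{\otimes k}\,d(\Pi_0+\nu_+)=\int P^{\otimes k}\,d(\Pi_{u_0}+\nu_-).
\]
Summing the coordinates shows that these two positive measures have the same mass, which lies in $[1,1+\xi]$. Once normalized, they define $k$-equivalent distributions $D$ and $D'$.

Under $D$, we have $\Prob(M\ne\gamma)\le\xi$, and so $\CB(M)\le\Esp(1-M/\gamma)^2\le4\xi/\gamma^2$. Under $\Pi_{u_0}$, some $w_i$ equals $b>1/2$ with probability $1-(1-u_0)^Q\ge1-\epsilon/2$. The risk under $D'$ is thus at least $(1-\epsilon/2)/(1+\xi)$. Taking $Q$ large completes the proof.
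\end{proof}

\section{Conclusion and Outlooks}
\label{sec:conclusion}

We have constructed max-free $\CB$-bounds that are at least as tight as the $2$-margin bounds of~\cite{LMRR15} and that converge to the risk of the vote. To certify a margin $\gamma$ at a fixed accuracy, $\Theta(1/\gamma)$ voters are necessary and sufficient for any number $Q\ge3$ of classes. For a large number $Q$ of labels, the threshold is $(2+o(1))\ln Q/\ln\frac1{1-\gamma^2}$.

Two questions remain. First, our multi-label upper and lower bounds match when $Q$ is fixed and when $\gamma$ is fixed, but we have not determined the optimal order when both vary. Second, we have not optimized $K$, and the coefficients of our multiclass margins may be exponentially large in $k$. Turning these margins into efficient learning algorithms with PAC-Bayesian guarantees will require trading their order against the size of their coefficients.

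\begin{thebibliography}{99}

\bibitem{LMRR15} F.~Laviolette, E.~Morvant, L.~Ralaivola, and J.-F.~Roy. On generalizing the C-bound to the multiclass and multi-label settings. arXiv:1501.03001, 2015.

\bibitem{Lacasse07} A.~Lacasse, F.~Laviolette, M.~Marchand, P.~Germain, and N.~Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In \emph{NIPS}, 2006.

\bibitem{LMRR17} F.~Laviolette, E.~Morvant, L.~Ralaivola, and J.-F.~Roy. Risk upper bounds for general ensemble methods with an application to multiclass classification. \emph{Neurocomputing}, 219, 2017. See also arXiv:1408.1336.

\bibitem{Breiman01} L.~Breiman. Random forests. \emph{Machine Learning}, 45, 2001.

\bibitem{Theisen23} R.~Theisen, H.~Kim, Y.~Yang, L.~Hodgkinson, and M.~W.~Mahoney. When are ensembles really effective? arXiv:2305.12313, 2023.

\bibitem{Wu21} Y.-S.~Wu, A.~R.~Masegosa, S.~S.~Lorenzen, C.~Igel, and Y.~Seldin. Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In \emph{NeurIPS}, 2021.

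\bibitem{Masegosa20} A.~R.~Masegosa, S.~S.~Lorenzen, C.~Igel, and Y.~Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In \emph{NeurIPS}, 2020.

\bibitem{SFBL98} R.~E.~Schapire, Y.~Freund, P.~Bartlett, and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.

\bibitem{Lacasse10} A.~Lacasse, F.~Laviolette, M.~Marchand, and F.~Turgeon-Boutin. Learning with randomized majority votes. In \emph{ECML PKDD}, 2010.

\bibitem{Lin26} W.~Lin, R.~He, P.~Liang, and J.~Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663, 2026.

\bibitem{vA21} J.~van Apeldoorn. Quantum probability oracles \& multidimensional amplitude estimation. In \emph{TQC}, LIPIcs 197, 9:1--9:11, 2021.

\bibitem{Beals01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48, 2001.

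\bibitem{LN90} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.

\bibitem{LNS99} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\end{thebibliography}
\end{document}
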